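# First-order Methods Rarely Start Near the Stable Set of the Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial points from which a first-order method converges to a strict saddle form a null set. We ask how likely a random initial point is to fall within distance $\varepsilon$ of this set. For $C^\infty$ objectives with compact sublevel sets, the strict saddle property and a Łojasiewicz inequality, the probability is at most $\varepsilon^{k-o(1)}$, where $k$ is the smallest index of a saddle. This holds for gradient descent, proximal point, block coordinate descent, mirror descent and manifold gradient descent, and the saddles may be degenerate or non-isolated. With only finitely many derivatives, or for a polynomial with a single non-strict saddle, the stable set can instead have Minkowski dimension arbitrarily close to that of the whole space, even at small step-sizes.

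## 1 Introduction

Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht [1] proved that, for the standard first-order methods, the set $W_g$ of initial points attracted to strict saddles has measure zero. This says nothing about initial points of finite precision, since a null set can contain a fine grid. Nor does it say whether a slightly different initial point leads to the same minimizer. Both questions concern the volume $V(\varepsilon)$ of the $\varepsilon$-neighborhood of $W_g$. The proof in [1] covers $W_g$ by countably many hypersurfaces, which places no restriction on $V(\varepsilon)$.

We show that for smooth strict saddle functions, the exponent of $V(\varepsilon)$ does not depend on the conditioning of the saddles, on their number, or on how orbits connect them. We also show that this fails as soon as smoothness or strictness is relaxed. In the table, $\ell=\log(1/\varepsilon)$ and $k$ is the smallest index of a saddle. The examples are for gradient descent in the plane and have $k=1$.

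| Objective | Upper bound on $V(\varepsilon)$ | Examples |
|---|---|---|
| $C^r$ | $\varepsilon^{k-O(1/r)}$ | $V\ge\varepsilon^s$, for any given $s>0$ |
| $C^\infty$ | $\varepsilon^{k-o(1)}$ | the $o(1)$ can be arbitrarily slow |
| analytic | $\varepsilon^k\exp(\ell^\gamma)$, $\gamma<1$ | $V\ge c\,\varepsilon\ell$ |
| analytic, Morse–Bott | $\varepsilon^k\ell^{O(1)}$ | $V\ge c\,\varepsilon\ell$ |
| polynomial with one non-strict saddle | no universal exponent | $V\ge\varepsilon^s$, for any given $s>0$ |

The same argument controls sensitivity to initialization. In the worst case, $n$ steps amplify an initial error exponentially in $n$. In the $C^\infty$ case, if the minimizers satisfy the Polyak–Łojasiewicz inequality, we prove that the worst $\varepsilon$-perturbation of a random initial point moves the *entire infinite trajectory* by at most $\varepsilon^{1-o(1)}$ in expectation.

### 1.1 Related work

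Almost sure avoidance was proved for gradient descent in [2, 3] and for the other methods in [1]. It has since been extended to momentum [4], a line search [5], and vanishing step-sizes [6]. These avoidance theorems conclude that a set is null. Du et al. [7] showed that a chain of strict saddles can delay gradient descent for an exponentially long time. Such chains affect our constants and lower-order factors, but not the exponent $k$.

The exponent of the neighborhood volume of a basin boundary is known as the uncertainty exponent [8]. Fractal boundaries have been observed in neural network training [9] and established for matrix factorization at large step-sizes [10], where the update map folds the space. Non-fractal behavior at fine scales has been reported for undriven dissipative flows [11] and, numerically, for gradient flow on sphere packings [12]. We know of no earlier general bound on the Minkowski dimension of $W_g$, and no earlier example showing that it can be fractal for a polynomial or a Morse function at step-size $\alpha<1/L$.

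Several tools are borrowed.

- Length bounds from the Łojasiewicz inequality are standard [13, 14].
- The smooth case rests on Yomdin's reparametrization lemma [15, 16]. Our $C^r$ example adapts the oscillations used in that theory to show that finite smoothness costs volume growth.
- The analytic case combines polynomial approximation, as in [17], with Vitushkin's method of counting cubes [18] and Shilnikov's description of orbits by boundary data [19].
- Single orbits near a non-hyperbolic fixed point are known to have positive box dimension [20]. This is the seed of our polynomial example.

### 1.2 Organization

Section 2 states the assumptions, and Section 3 explains the mechanism on two saddles. Section 4 proves the upper bounds for a general descent map. Section 5 applies them to the algorithms of [1]. Section 6 constructs the examples, and Section 7 lists open questions.

## 2 Preliminaries

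Let $\mathcal X\subset\mathbb R^d$ be open and let $f:\mathcal X\to\mathbb R$ be $C^2$. An algorithm is a map $g:\mathcal X\to\mathbb R^d$, and $x_n=g^n(x)$ denotes the orbit of $x$. We write $\mu$ for Lebesgue measure and $\mathcal N(E,\varepsilon)$ for the least number of $\varepsilon$-balls covering $E$. The upper Minkowski dimension of $E$ is $\limsup_{\varepsilon\to0}\log\mathcal N(E,\varepsilon)/\log(1/\varepsilon)$.

**Definition 1.** The *index* of a critical point is the number of negative eigenvalues of its Hessian. A *strict saddle* is a critical point of positive index. The *stable set* $W_g$ consists of the points whose orbits converge to a strict saddle. The function $f$ is *Morse–Bott* if its critical set is locally a submanifold with tangent space $\ker\nabla^2f$.

Fix $a<b$, and put $K=\{f\le a\}$, $K'=\{f\le b\}$ and
$$V(\varepsilon)=\mu\{x\in K:\operatorname{dist}(x,W_g)\le\varepsilon\}.$$

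**Assumption 1 (Descent).** The map $g$ is $C^1$ with $\det Dg\ne0$. The set $K'$ is compact, $g(K')\subset\mathcal X$, and there are $c,C>0$ such that on $K'$
$$f(x)-f(g(x))\ge c|\nabla f(x)|^2,\qquad |g(x)-x|\le C|\nabla f(x)|.\tag{1}$$

**Assumption 2 (Łojasiewicz).** Near each critical point $p\in K'$ we have $|\nabla f|\ge c|f-f(p)|^\theta$ for some $c>0$ and $\theta\in[\frac12,1)$.

Assumption 2 holds for every analytic function (see [13]) and every Morse–Bott function.

**Assumption 3 (Strict saddle property).** Every critical point in $K$ is a local minimizer or a strict saddle.

Let $k\ge1$ be the smallest index of a strict saddle in $K$, with $k=d$ if there is none.

**Definition 2 (Excess factor).** Put $\ell=\log(1/\varepsilon)$. We consider three cases.

- **(a)** $g$ is $C^r$ with $r\ge2$. Then $\Xi(\varepsilon)=\varepsilon^{-C_0/r}$.
- **(b)** $g$ is analytic. Then $\Xi(\varepsilon)=\exp(\ell^\gamma)$, where $\gamma=\frac{2d+1}{2d+2}$.
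- **(c)** $f$ and $g$ are analytic, and $f$ is Morse–Bott. Then $\Xi(\varepsilon)=\ell^{C_0}$.

Here $C_0$ is a sufficiently large constant that depends on $f,g,a,b$ but **not on $r$**.

Throughout, $\varepsilon$ is small. Other constants $c,C$ may depend on $r$ and may change from line to line. They never depend on $\varepsilon$, on the initial point, or on the number of iterations.

## 3 Intuition

Suppose that near a saddle $q=0$ in the plane the algorithm is $(x,y)\mapsto(\lambda_ux,\lambda_sy)$, with $\lambda_s<1<\lambda_u$. Orbits leave $q$ along the $x$-axis. Let the stable curve of a lower saddle cross this axis. A planar gradient flow admits no such crossing, but a discrete method does.

The preimages of the crossing arc are nearly vertical curves at $x\approx\lambda_u^{-n}$, and all of them lie in $W_g$. About $\ell$ of them can be distinguished at resolution $\varepsilon$, so we expect $V(\varepsilon)\approx\varepsilon\ell$.

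Two things can make this worse. If $q$ is not strict, the curves accumulate slowly, and a power of $1/\varepsilon$ of them are visible. If the stable curve oscillates about the axis, backward iteration magnifies its small oscillations, and each preimage contributes many vertical strands.

The proof excludes these effects in turn. Strictness implies that only $O(\ell)$ iterations matter at resolution $\varepsilon$. Smoothness, together with the bounded length of orbits, implies that this many iterations create only $e^{o(\ell)}$ strands.

## 4 Covering the Stable Set

### 4.1 Setup

Assumptions 1–3 hold throughout this section. By Assumption 2, $f$ is locally constant on the critical set, so its set $\mathcal C$ of critical values on $K'$ is finite. After decreasing $b$, all critical points of $K'$ lie in $K$.

Choose sublevel sets $K=K_0\subset K_1\subset K_2\subset K_3=K'$ at strictly increasing levels. Each is forward invariant. By compactness there are $r_0>0$ and $M\ge2$ with the following properties.

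- $K_{i+1}$ contains the $r_0$-neighborhood of $K_i$.
- $g$ is $M$-Lipschitz on $K_3$. Also, $K_3$ splits into at most $M$ pieces, on each of which $|x-y|\le M|g(x)-g(y)|$.
- For $x\in K_3$, the map $g$ has an $M$-Lipschitz local inverse on $B(g(x),r_0)$, which sends $g(y)$ to $y$ whenever $|y-x|\le r_0/M$.

Composing local inverses shows that, for $x\in K_3$ and $\varepsilon\le r_0$,
$$|y-x_t|\le\varepsilon M^{-t}\quad\Longrightarrow\quad y=g^t(z)\text{ for some }z\text{ with }|z-x|\le\varepsilon.\tag{2}$$

Given $\rho>0$, we cut an orbit into *$\rho$-stages*. The first starts at $t_0=0$. If a stage starts at $t_i$, the next starts at the first $t>t_i$ with $|x_t-x_{t_i}|>\rho$.

**Lemma 1.**

1. *All orbits in $K_3$ have length at most a common constant $\Lambda$. Hence each converges to a critical point and has at most $\Lambda/\rho+1$ stages, the last of which is infinite.*
2. *For every open cover of the critical set there are $\rho$ and $T$ such that each $\rho$-stage with more than $T$ iterates lies in one member of the cover.*
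3. *If $p$ is a local minimizer and $\rho>0$, then orbits starting close enough to $p$ stay in $B(p,\rho)$ and converge to local minimizers.*

*Proof.* By compactness, $|\nabla f|\ge c\operatorname{dist}(f,\mathcal C)^\theta$ on $K_3$ for a single $\theta\in[\frac12,1)$. Taylor's theorem and (1) give $f(x)-f(g(x))\le C|\nabla f(x)|^2$. Thus every $t\in[f(g(x)),f(x)]$ satisfies $\operatorname{dist}(t,\mathcal C)\le C|\nabla f(x)|^{1/\theta}$. Using (1) again,
$$|g(x)-x|\le C\int_{f(g(x))}^{f(x)}\operatorname{dist}(t,\mathcal C)^{-\theta}\,dt.\tag{3}$$
The integrand is locally integrable, so summing along the orbit proves part 1.

For part 2, choose $\rho$ so that the closed $3\rho$-ball about each critical point lies in one member of the cover. By (1), $\sum_n|\nabla f(x_n)|^2\le C$. So at most a fixed number $T$ of iterates are farther than $\rho$ from the critical set. A longer stage lies in one of these balls.

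For part 3, shrink $\rho$ so that $f\ge f(p)$ on $B(p,2\rho)$ and its image, and so that all critical points in $B(p,2\rho)$ have value $f(p)$. These points are then local minimizers. If $x_0,\dots,x_{n-1}\in B(p,\rho)$, then (3) gives
$$|x_n-x_0|\le C\int_{f(p)}^{f(x_0)}\operatorname{dist}(t,\mathcal C)^{-\theta}dt.$$
The right side tends to zero as $x_0\to p$, and induction on $n$ completes the proof. ∎

The next lemma uses the Hessian as a Lyapunov function, as [1] does for coordinate descent.

**Lemma 2.** *Let $q\in K$ be critical, and put $H=\nabla^2f(q)$ and $J=Dg(q)$. Then $\mathbb R^d=\ker H\oplus E_s\oplus E_u$, where $J$ is the identity on $\ker H$, and $E_s,E_u$ are the spectral subspaces of $J$ inside and outside the unit circle. The dimension of $E_u$ is the index of $q$.*

*Proof.* Put $Q(v)=v^*Hv$. Expanding (1) at $q$ gives
$$Q(Jv)\le Q(v)-c|Hv|^2,\qquad |Jv-v|\le C|Hv|,$$
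first for real $v$ and hence for complex $v$. So $J$ is the identity on $\ker H$. If $Jv-\zeta v\in\ker H$ with $|\zeta|=1$, then $Q(Jv)=Q(v)$, and so $Hv=0$. Thus the map induced on $\mathbb R^d/\ker H$ has no eigenvalue on the unit circle, which gives the splitting.

For $v\in E_s$, the sequence $Q(J^nv)$ decreases to zero. Hence $Q\ge0$ on $\ker H\oplus E_s$. For nonzero $v\in E_u$, the sequence $Q(J^{-n}v)$ increases strictly to zero, so $Q(v)<0$. Therefore $\dim E_u$ is the index. ∎

### 4.2 Reduction to affine subspaces

For a strict saddle $q$, let $E_{cs}=\ker H\oplus E_s$ and $P_q=q+E_{cs}$. This affine subspace has codimension at least $k$. We use it in place of the center-stable manifold, which need not be $C^\infty$.

**Lemma 3.** *There are a neighborhood $B_q$ of $q$ and constants $C$ and $\lambda>1$ with the following property. If $x_0,\dots,x_N\in B_q$, then some $y$ satisfies $|y-x_0|\le C\lambda^{-N}$ and $g^N(y)\in P_q$.*

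*Proof.* Let $\pi_{cs},\pi_u$ be the spectral projections. Choose $1<\lambda_1<\lambda<\lambda_2$ and a maximum norm on $E_{cs}\oplus E_u$ such that $\|J|_{E_{cs}}\|\le\lambda_1$ and $\|(J|_{E_u})^{-1}\|\le1/\lambda_2$. For $F=(F_0,\dots,F_{N-1})$ define
$$(SF)_j=\sum_{i<j}J^{j-1-i}\pi_{cs}F_i-\sum_{j\le i<N}J^{j-1-i}\pi_uF_i,\qquad 0\le j\le N.\tag{4}$$
Then $(SF)_{j+1}-J(SF)_j=F_j$. In the norm $\max_j\lambda^{N-j}|w_j|$ we have $\|S\|\le(\lambda-\lambda_1)^{-1}+(\lambda_2-\lambda)^{-1}$.

Let $B_q$ be the ball of radius $\rho$ about $q$, and put $R(w)_i=g(x_i+w_i)-g(x_i)-Jw_i$. On the ball $\|w\|\le2\rho$, the Lipschitz constant of $R$ tends to zero with $\rho$, uniformly in $N$. So for small $\rho$, the map
$$w\mapsto SR(w)-\big(J^{j-N}\pi_u(x_N-q)\big)_j$$
is a $\frac12$-contraction of this ball. At its fixed point, $(x_j+w_j)_j$ is an orbit, $\pi_u(x_N+w_N-q)=0$, and $|w_0|\le2\rho\lambda^{-N}$. ∎

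Fix an open set $U$ containing all local minimizers in $K$. For an affine subspace $P$, define
$$W_n=\{x\in K_1:x_0,\dots,x_n\notin U\},\qquad Z_j(P)=\{z\in K_2:g^j(z)\in P\}.$$

**Proposition 1.** *There are finitely many strict saddles $q$ and a constant $C_1$ such that, for $n=\lceil C_1\ell\rceil$, every point of $W_n$ is within $\varepsilon$ of $\bigcup_q\bigcup_{j\le n}Z_j(P_q)$.*

*Proof.* Cover the critical set by $U$ and finitely many $B_q$. Take $\rho,T$ from Lemma 1, and common constants $C,\lambda$ from Lemma 3. Choose $A$ so large that $N(t)=\lceil A(t+\ell)\rceil$ satisfies $N(t)\ge T$ and $C\lambda^{-N(t)}\le\varepsilon M^{-t}$ for all $t\ge0$. Set $C_1=(A+2)^{\Lambda/\rho+1}$.

Let $x\in W_n$. Consider the first stage whose starting time $t$ is such that the stage contains $x_t,\dots,x_{t+N(t)}$. It exists because the last stage is infinite. Each earlier stage has $t_{i+1}\le t_i+N(t_i)$, and so $t_{i+1}+\ell\le(A+2)(t_i+\ell)$. Hence $j:=t+N(t)\le n$.

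This stage lies in one member of the cover. Since $x_t\notin U$, that member is some $B_q$. Lemma 3 gives $y$ within $\varepsilon M^{-t}$ of $x_t$ with $g^{N(t)}(y)\in P_q$. By (2), $y=g^t(z)$ with $|z-x|\le\varepsilon$. Then $z\in Z_j(P_q)$. ∎

### 4.3 Preimages of affine subspaces

We use two classical results. A *$\nu$-cell* is a $C^r$ map $(0,1)^\nu\to\mathbb R^d$ whose partial derivatives of orders $1,\dots,r$ have norm at most one.

**Theorem A** (Yomdin [15], in the form of Gromov [16, §3]). *Let $\sigma:(0,1)^\nu\to\mathbb R^d$ be $C^r$, with derivatives of order $r$ bounded by $A\ge1$. The part of its image in the unit ball is covered by the images of at most $C(\nu,d,r)A^{\nu/r}$ $\nu$-cells.*

**Theorem B** (Milnor [21, Theorem 3]). *A subset of $\mathbb R^m$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $(2+D)^m$ connected components.*

The analytic cases require parametrizations of long orbit segments. A *chart of length $N\ge1$* is a holomorphic map
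$$\Psi=(\Psi^-,\Psi^+):\{\xi\in\mathbb C^d:\|\xi\|_\infty<2\}\to\mathbb C^{2d}$$
such that $\Psi^-(\xi)\in K_3$ and $\Psi^+(\xi)=g^N(\Psi^-(\xi))$ for $\xi\in[-1,1]^d$. All charts are required to be bounded by one constant, independent of $N$. A chart *covers* the segment $x_t,\dots,x_{t+N}$ if $x_t\in\Psi^-([-1,1]^d)$.

**Lemma 4.** *In cases (b) and (c), for every $n\ge2$ there is a family of at most $n^C$ charts with the following property. Each orbit $x_0,\dots,x_j$ in $K_2$ with $1\le j\le n$ is a concatenation of at most $B$ segments covered by these charts. Here $B\le Cn^{2d/(2d+1)}$ in case (b), and $B\le C$ in case (c).*

*Proof.* Extend $g$ holomorphically to a complex neighborhood of $K_3$. Finitely many charts with affine $\Psi^-$ cover all single steps, including the steps between stages. It remains to cover the stages.

*Case (b).* Let $o\in K_2$, $A=Dg(o)$ and $1\le N\le N_0$. Consider the operator $(\mathcal Lw)_i=w_{i+1}-Aw_i$ on sequences $w_0,\dots,w_N$, with the supremum norm.

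This operator has a real right inverse $S$ of norm at most $\Gamma=CN_0^d$. To construct it, put $A$ in Schur form. Solve each scalar equation forward from zero if its eigenvalue has modulus at most one, and backward from zero otherwise. Each of the $d$ substitutions costs a factor $CN$. Finally, take the real part of the resulting matrix.

Put $R(w)_i=g(o+w_i)-o-Aw_i$. Then $(o+w_i)_i$ is an orbit exactly when $w-SR(w)$ lies in the $d$-dimensional space $\ker\mathcal L$.

Suppose that some segment of length $N$ in $K_2$ lies in $B(o,\rho)$. Then $\|R(0)\|\le(M+1)\rho$. For a suitable $s=C\Gamma\rho$, we have $\|SR(0)\|\le s$, and every such segment has $\|w\|\le s$ and $\|w-SR(w)\|\le s$.

Choose an Auerbach basis $e_1,\dots,e_d$ of the real kernel, so that its vectors and coordinate functionals have norm one. On the complex ball $\|w\|\le(4d+2)s$, the map $SR$ has Lipschitz constant at most $C\Gamma s$. This is at most $\frac12$ if $\rho=cN_0^{-2d}$ with $c$ small. For $\|\xi\|_\infty<2$, the equation
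$$w=s\sum_i\xi_ie_i+SR(w)$$
therefore has a unique solution in that ball. The solution is holomorphic in $\xi$ and real for real $\xi$. By uniqueness, the chart $\Psi=(o+w_0,o+w_N)$ covers every segment of length $N$ in $K_2\cap B(o,\rho)$.

Let $o$ range over a $\rho/2$-net of $K_2$, and cut each $\rho/2$-stage into segments of length at most $N_0$. This uses $O(N_0\rho^{-d})$ charts and gives $B\le C(n/N_0+N_0^{2d})$. Take $N_0=\lceil n^{1/(2d+1)}\rceil$.

*Case (c).* Near a critical point $q$, the critical set is an analytic manifold of fixed points. By Lemma 2 there are analytic coordinates $z=(u,v)$, centered at $q$, with $v=(v^s,v^u)$, in which
$$g(z)=Jz+R(z),\qquad J=\operatorname{diag}(I,J_s,J_u),\qquad R(u,0)=0,\qquad DR(0)=0.$$
Choose a maximum norm with $\|J_s\|,\|J_u^{-1}\|<\lambda<1$. For sequences $z_0,\dots,z_N$ put
$$\omega_i=\lambda^i+\lambda^{N-i},\qquad\|z\|=\max_i\max(|u_i|,|v_i|/\omega_i).$$
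The orbits with boundary data $\xi=(u_0,v_0^s,v_N^u)$ are the solutions of
$$z=\big(u_0,\;J_s^iv_0^s,\;J_u^{i-N}v_N^u\big)_i+SR(z),\tag{5}$$
where $S$ is given by (4). The first term has norm at most $|\xi|$.

We have $\sum_i\omega_i\le C$ and $\omega_i\le\lambda^{-|i-j|}\omega_j$. Hence $\|SF\|\le C$ whenever $|F_i|\le\omega_i$ for all $i$. Since $\partial_uR=O(|v|)$ and $\partial_vR=O(|z|)$, on the complex ball $\|z\|\le s$ we have
$$|R(z_i)-R(z_i')|\le Cs\,\omega_i\|z-z'\|.$$
Thus, for a small $s$ independent of $N$, equation (5) has a unique solution in this ball for $|\xi|<s/2$, and it is holomorphic in $\xi$.

A real segment with all $|z_i|\le\rho$ has $|R(z_i)|\le C\rho|v_i|$. So (5) gives $\|z\|\le\rho+C\rho\|z\|$, and $\|z\|\le2\rho$ for small $\rho$. The segment is therefore one of the solutions just found. After rescaling $\xi$ and returning to the original coordinates, one chart for each $N$ covers all segments in a fixed neighborhood of $q$.

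Apply Lemma 1(2) to a finite cover by such neighborhoods. The number of stages is bounded, and each needs either one chart or at most $T$ single steps. ∎

**Proposition 2.** *Let $n=\lceil C_1\ell\rceil$. In each of the cases (a)–(c), uniformly over affine subspaces $P$ of dimension $\nu<d$,*
$$\sum_{j\le n}\mathcal N(Z_j(P),\varepsilon)\le C\varepsilon^{-\nu}\,\Xi(\varepsilon).$$

*Proof.* The term $j=0$ is trivial. Fix $1\le j\le n$.

*Case (a).* We will choose an integer $N$ and then $\delta>0$, both independent of $\varepsilon$. Partition $K_2$ into finitely many sets of diameter at most $\delta/3$. For an orbit, record the starting times of its $\delta/3$-stages up to time $j$, and the sets containing their starting points. By Lemma 1 there are at most $C(j+1)^C$ records. Orbits with the same record stay within $\delta$ of each other up to time $j$.

Fix a record and one orbit $(x_i)$ having it. At time $i$, use the coordinate $(z-x_i)/\delta$. All orbits with this record then lie in the unit ball.

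In these coordinates, let $G$ be the local inverse of at most $N$ consecutive steps along $(x_i)$. Its first derivative is bounded by $M^N$, and its derivatives of order $m\ge2$ carry a factor $\delta^{m-1}$. So for small $\delta$, the map $G$ is defined on $B(0,d+1)$, and its derivatives of orders $1,\dots,r$ are bounded by $M^N$.

A cell $\sigma$ meeting the unit ball lies in $B(0,d+1)$. By the chain rule and Theorem A, the part of the image of $G\circ\sigma$ in the unit ball is covered by $C_rM^{Nd/r}$ cells, where $C_r$ depends only on $r$ and $d$. Choose $N$ so that $C_r\le M^{Nd/r}$.

At time $j$, boundedly many cells cover the part of $P$ in the unit ball. Go backward $\lceil j/N\rceil$ times, discarding cells that miss the unit ball. At time zero, at most $CM^{2dj/r}$ cells cover the points of $Z_j(P)$ with the given record. Each cell is covered by $C\varepsilon^{-\nu}$ balls of radius $\varepsilon$. Summing over records and over $j$ proves the claim, with $C_0=3dC_1\log M$.

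*Cases (b) and (c).* Fix charts $\Psi_1,\dots,\Psi_m$ from Lemma 4, with $m\le B$ and total length $j$. There are at most $n^{CB}$ such choices. Let $Z$ be the set of points of $Z_j(P)$ whose orbits they cover.

Let $\eta=\varepsilon^{C_2}$, with $C_2$ chosen below. By Cauchy's estimates, there are real polynomial maps $\widehat\Psi_i$ of degree $O(\ell)$ within $\eta$ of $\Psi_i$ on $[-1,1]^d$. Let $\mathcal A$ be the set of $(\xi_1,\dots,\xi_m)\in[-1,1]^{dm}$ satisfying
$$|\widehat\Psi_i^+(\xi_i)-\widehat\Psi_{i+1}^-(\xi_{i+1})|\le2\eta\quad(i<m),\qquad\operatorname{dist}(\widehat\Psi_m^+(\xi_m),P)\le\eta.$$
Let $Y$ be the image of $\mathcal A$ under $\xi\mapsto\widehat\Psi_1^-(\xi_1)$. It is compact, and $Z$ lies within $\eta$ of it. So it suffices to cover $Y$.

First we position a grid. For $\xi\in\mathcal A$, the point $z=\Psi_1^-(\xi_1)$ satisfies
$$\operatorname{dist}(g^j(z),P)\le\tau:=4mM^j\eta,$$
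because $g$ is $M$-Lipschitz on $K_3$. Moreover, $K_3$ splits into at most $M^j$ pieces on which $g^j$ has an $M^j$-Lipschitz inverse. Hence $Y$ is covered by $CM^j\tau^{-\nu}$ sets of diameter $CM^j\tau$.

Translate the grid of $\varepsilon$-cubes uniformly at random, and call the affine hull of a face a *grid plane*. The probability that $Y$ meets a grid plane of codimension $\nu+1$ is at most
$$CM^j\tau^{-\nu}(M^j\tau/\varepsilon)^{\nu+1}.$$
Since $j=O(\ell)$, this is less than one when $C_2$ is large. Fix a translate for which $Y$ meets no such plane.

Now we count cubes. For each closed cube meeting $Y$, take a face $F$ of least dimension that meets $Y$, and let $\Pi$ be its affine hull. Then $\Pi$ has codimension at most $\nu$. The set $Y$ misses the relative boundary of $F$, so the relative interior of $F$ contains a whole component of $Y\cap\Pi$. Each face belongs to at most $2^d$ cubes. So the number of cubes meeting $Y$ is at most $2^d$ times the total number of components of the sets $Y\cap\Pi$.

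Only $O(\varepsilon^{-\nu})$ grid planes of codimension at most $\nu$ meet the bounded set $Y$. Each $Y\cap\Pi$ is a continuous image of a subset of $\mathbb R^{dm}$ defined by $O(m)$ inequalities of degree $O(\ell)$. By Theorem B it has at most $(Cm\ell)^{dm}$ components.

Since $m\le n=O(\ell)$, summing over charts and over $j$ gives the bound $\varepsilon^{-\nu}\ell^{CB}$. The values of $B$ in Lemma 4 finish the proof. ∎

### 4.4 Main theorems

**Theorem 1.** *Under Assumptions 1–3, in each of the cases (a)–(c),*
$$\mathcal N(W_g\cap K,\varepsilon)\le C\varepsilon^{k-d}\,\Xi(\varepsilon),\qquad V(\varepsilon)\le C\varepsilon^k\,\Xi(\varepsilon).$$
*In particular, if $g$ is $C^\infty$, then $V(\varepsilon)\le\varepsilon^{k-o(1)}$, and $W_g\cap K$ has upper Minkowski dimension at most $d-k$.*

*Proof.* For any choice of $U$, Propositions 1 and 2 give
$$\mathcal N(W_n,\varepsilon)\le C\mathcal N(W_n,2\varepsilon)\le C\varepsilon^{k-d}\,\Xi(\varepsilon).\tag{6}$$
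By Lemma 1(3) we can choose $U$ disjoint from $W_g$. Then $W_g\cap K_1\subset W_n$. Every point of $W_g$ within $\varepsilon$ of $K$ lies in $K_1$, so both bounds follow. If $g$ is $C^\infty$, apply case (a) for every $r$. ∎

**Remark 1.** Suppose that some saddle of index $k$ in $\{f<a\}$ has an invertible Hessian. By Lemma 2 its local stable manifold has dimension $d-k$. Hence $V(\varepsilon)\ge c\varepsilon^k$, and the exponent is exact.

**Corollary 1 (Finitely many random bits).** *Draw $x_0$ uniformly from the regular grid with $2^N$ points per side in a fixed cube contained in $K$, and iterate exactly. The probability of converging to a strict saddle is at most $C2^{-kN}\Xi(2^{-N})$.*

*Proof.* A ball of radius $2^{-N}$ contains boundedly many of the $2^{dN}$ grid points. ∎

**Theorem 2 (Sensitivity to initialization).** *In the setting of Theorem 1, suppose also that Assumption 2 holds with $\theta=\frac12$ at every local minimizer. Then*
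$$\int_K\sup_{j\ge0}\ \operatorname{diam}g^j\big(B(x,\varepsilon)\big)\,dx\le C\varepsilon\,\Xi(\varepsilon).$$

*Proof.* We first bound $Dg^j$ near a local minimizer $p$. By Lemma 1(3), (1) and $\theta=\frac12$, the gap $f(x_j)-f(p)$ decays geometrically for $x$ near $p$. Thus, for some $\beta<1$,
$$|x_{j+1}-x_j|\le C\beta^j\,(f(x)-f(p))^{1/2}.$$
For $x$ closer still to $p$, this estimate also holds around the limit $x_\infty$, which is a critical point with value $f(p)$. It gives $|g^j(y)-x_\infty|\le C|y-x_\infty|$ for $y$ near $x_\infty$. So $J=Dg(x_\infty)$ has $\|J^j\|\le C$, uniformly in $j$ and $x$. We also have $\|Dg(x_i)-J\|\le C\beta^i$ and
$$Dg^j(x)=J^j+\sum_{i<j}J^{j-1-i}\big(Dg(x_i)-J\big)Dg^i(x).$$
Gronwall's inequality gives $\sup_j\|Dg^j(x)\|\le C$.

The minimizers in $K$ form a compact set, since the strict saddles are relatively open in the critical set. We can therefore choose $U$ and $\delta>0$ so that this derivative bound holds on the $\delta$-neighborhood of $U$.

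Take $n$ from Proposition 1, and put $\Delta(x)=\sum_{j\le n}\operatorname{diam}g^j(B(x,\varepsilon))$. The diameter of a connected set is at most the sum of the lengths of its coordinate projections. Let $P_{i,s}$ be the hyperplane on which the $i$-th coordinate equals $s$. By Fubini's theorem and Proposition 2,
$$\int_K\Delta\le\sum_{i=1}^d\int\sum_{j\le n}\mu\{x:\operatorname{dist}(x,Z_j(P_{i,s}))\le\varepsilon\}\,ds\le C\varepsilon\,\Xi(\varepsilon),$$
since $s$ ranges over a bounded interval.

We claim that the integrand in the theorem is at most $C\Delta(x)$ for $x\notin W_n$. If $\Delta(x)\ge\delta$, this holds because $K_1$ is bounded. Otherwise, for some $j\le n$ we have $x_j\in U$ and $g^j(B(x,\varepsilon))\subset B(x_j,\delta)$, and all iterates of $g$ are $C$-Lipschitz on this ball.

Finally, the contribution of $W_n$ is at most $C\mu(W_n)\le C\varepsilon\,\Xi(\varepsilon)$, by (6). ∎

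## 5 Application to Optimization

We use the step-size conditions of [1, Section 5], where $\det Dg\ne0$ is proved for each method below. We assume that $K'$ is compact. To obtain (1), it suffices to show that on $K'$
$$f(x)-f(g(x))\ge c|g(x)-x|^2,\qquad c|\nabla f(x)|\le|g(x)-x|\le C|\nabla f(x)|.\tag{7}$$

### 5.1 Gradient descent and proximal point

Let $\|\nabla^2f\|\le L$ and $\alpha<1/L$. For $g(x)=x-\alpha\nabla f(x)$, the descent lemma gives (7). It is enough that the Hessian bound hold on a convex open set $\mathcal X$ in which $K'$ is compact, since the segment from $x$ to $g(x)$ then cannot leave $K'$.

The proximal point map minimizes $f(z)+|z-x|^2/(2\alpha)$, which gives the first inequality in (7). Its optimality condition $x-g(x)=\alpha\nabla f(g(x))$ gives
$$|x-g(x)-\alpha\nabla f(x)|\le\alpha L|x-g(x)|,$$
and the other two inequalities follow.

### 5.2 Coordinate and block coordinate descent

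Let $L_b$ bound the diagonal blocks of the Hessian, and let $\alpha<1/L_b$. Each block update lowers $f$ by at least $1/(2\alpha)$ times its squared length. The updates are orthogonal, so the first inequality in (7) holds.

The intermediate points $y^0=x,y^1,\dots$ lie in $K'$, where $\nabla f$ is Lipschitz. So the $i$-th update differs from $-\alpha\nabla_if(x)$ by at most $C|y^{i-1}-x|$. Since $|y^{i-1}-x|\le|g(x)-x|$, this gives the lower bound on $|g(x)-x|$. Induction on $i$ gives the upper bound.

### 5.3 Mirror descent

Identify the affine hull of the domain with $\mathbb R^d$. Let $\Phi$ be a mirror map as in [1], with $\nabla^2\Phi\succeq\sigma I$, $\nabla^2f\preceq LI$ and $\alpha<\sigma/L$. The identity $\nabla\Phi(x)-\nabla\Phi(g(x))=\alpha\nabla f(x)$ gives
$$f(x)-f(g(x))\ge\Big(\frac\sigma\alpha-\frac L2\Big)|g(x)-x|^2,\qquad\sigma|g(x)-x|\le\alpha|\nabla f(x)|.$$
The remaining inequality holds because $\nabla\Phi$ is Lipschitz on $K'$. Here $K'$ must be compact in the open domain, so boundary saddles are not covered.

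### 5.4 Manifold gradient descent

Let $\mathcal M$ be a compact smooth submanifold of Euclidean space, and let $g(x)=P_{\mathcal M}(x-\alpha\nabla_Rf(x))$. Since $g(x)=x-\alpha\nabla_Rf(x)+O(\alpha^2|\nabla_Rf(x)|^2)$, the Riemannian form of (1) holds for small $\alpha$.

To pass to an open set, write the points of a thin tubular neighborhood as $x+v$, with $v$ normal to $\mathcal M$ at $x$. Define
$$F(x+v)=f(x)+A|v|^2,\qquad G(x+v)=g(x)+\tfrac12P^\perp_{g(x)}v,$$
where $P^\perp$ is the projection onto the normal space. For small $\alpha$, the projection between the two normal spaces is invertible, so $\det DG\ne0$. For large $A$, the set $\{F\le\max f+1\}$ is compact in the tube.

The norm $|\nabla F|$ is comparable to $|\nabla_Rf|+|v|$, so $(F,G)$ satisfies (1). The functions $F$ and $f$ have the same critical points and indices, and $F$ inherits the Łojasiewicz, strict saddle and Morse–Bott properties. Finally, $P_{\mathcal M}\circ G=g\circ P_{\mathcal M}$ and $W_G=P_{\mathcal M}^{-1}(W_g)$. Integrating over the normal fibers transfers the volume estimates from $G$ to $g$.

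In all of these methods, $g$ is as regular as $\nabla f$, $\nabla\Phi$ and $P_{\mathcal M}$. We obtain the following.

**Corollary 2.** *Consider any of the methods above, with $C^\infty$ data, compact $K'$, and $f$ satisfying Assumptions 2 and 3. Let $x_0$ have a bounded density on $K$. Then*
$$\mathbb P\big(\operatorname{dist}(x_0,W_g)\le\varepsilon\big)\le\varepsilon^{k-o(1)}.$$
*For analytic data, Assumption 2 is automatic and the bound is $C\varepsilon^k\exp(\ell^\gamma)$. If $f$ is also Morse–Bott, the bound is $C\varepsilon^k\ell^{C_0}$. Theorem 2 applies whenever $\theta=\frac12$ at the minimizers.*

## 6 Fractal Stable Sets

**Theorem 3.** *Fix $\alpha\in(0,1)$. In each part below, $f$ is defined on an open disc in $\mathbb R^2$ and has $\|\nabla^2f\|\le1$. It has seven critical points, and gradient descent with step-size $\alpha$ satisfies Assumptions 1 and 2.*

1. *For every integer $r\ge2$ and every $\beta>0$, there is a $C^r$ Morse function with $V(\varepsilon)\ge\varepsilon^{1-1/(1+\beta r)+o(1)}$. Its Hessians at the critical points do not depend on $r$.*
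2. *For every function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, there is a $C^\infty$ Morse function with $V(\varepsilon)\ge\varepsilon^{1-\omega(\varepsilon)}$ along a sequence $\varepsilon\to0$.*
3. *There is a Morse polynomial with $V(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$.*
4. *For every $s\in(0,1)$, there is a polynomial with $V(\varepsilon)\ge\varepsilon^s$ for all small $\varepsilon$. Exactly one of its critical points is degenerate, and that point is a non-strict saddle.*

*Proof.* **The model.** Let $m\ge2$ be even and let $\sigma\in(0,1]$. Let $\chi$ be smooth, even and nondecreasing in $|x|$, with $\chi=0$ for $|x|\le\frac12$ and $\chi=1$ for $|x|\ge\frac34$. Put
$$f_0(x,y)=\kappa\Big[\sigma\big(\tfrac12x^{2m}-x^m\big)+\tfrac14y^4+\big(\tfrac12-\chi(x)\big)y^2\Big].$$
Let $\mathcal X$ be an open disc about the origin containing $\{f_0\le3\kappa\}$. Choose $\kappa>0$ so small that $\|\nabla^2f_0\|<\frac12$ on its closure. Take $a=\kappa$ and $b=2\kappa$.

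The derivative $\partial_xf_0$ vanishes only for $x\in\{0,\pm1\}$. So the critical points are the origin, two nondegenerate saddles $(\pm1,0)$, and four nondegenerate minimizers $(\pm1,\pm1)$. The origin is a nondegenerate saddle if $m=2$, and a non-strict saddle otherwise.

For $|x|\le\frac12$, gradient descent on $f_0$ is $(x,y)\mapsto(\varphi(x),\psi(y))$, where
$$\varphi(x)=x+c_mx^{m-1}(1-x^m),\qquad c_m=\alpha\kappa\sigma m,$$
and $|\psi(y)|\le\lambda_s|y|$ with $\lambda_s=1-\alpha\kappa$. Fix $u>0$ with $\varphi(u)<\frac12$.

Each component of the update is increasing in its own variable. Hence the update preserves the region $x\ge\varphi(u)$ and the sign of $y$. Near $(1,0)$ it increases $|y|$. So an orbit in this region with $y\neq0$ converges to $(1,\operatorname{sign}y)$.

Let $I\subset(u,\varphi(u))$ be a compact interval, and set
$$f(x,y)=f_0(x,y)-y\,h(x),$$
where $h$ is supported in $I$ and is small in $C^2$. The critical points are unchanged, $\|\nabla^2f\|<1$, and Assumption 1 holds. The set $K$ contains $[0,\frac12]\times[-1,1]$.

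Suppose that $|y|\le1$ and $x_n=\varphi^n(x)\in I$. The orbit of $(x,y)$ follows the product map up to time $n$, and its next point is
$$\big(\varphi(x_n)+\alpha y_nh'(x_n),\ \psi(y_n)+\alpha h(x_n)\big).$$
For small $h$ this lies in the region $x\ge\varphi(u)$, where the perturbation vanishes. Therefore
$$\alpha|h(x_n)|>\lambda_s^n|y|\quad\Longrightarrow\quad g^j(x,y)\to\big(1,\operatorname{sign}h(x_n)\big).\tag{8}$$
The basins of the minimizers are open and disjoint. So any segment meeting two of them contains a point whose orbit converges to a saddle.

**Part 1.** Take $m=2$ and $\sigma\le\beta/2$. Then $\lambda_u=\varphi'(0)=1+2\alpha\kappa\sigma$ satisfies
$$\beta':=\frac{\log\lambda_u}{\log(1/\lambda_s)}\le\beta.$$
Backward orbits of $\varphi$ converge geometrically to zero, so $(\varphi^{-n})'$ is comparable to $\lambda_u^{-n}$ on $I$.

Choose disjoint intervals $I_j\subset I$ of length $c/j^2$. On $I_j$, let $h$ consist of $2^j$ adjacent copies of a fixed smooth bump, with alternating signs, width $w_j=2^{-j}|I_j|$ and height $c'w_j^r/j$. The $C^r$ norms of these pieces tend to zero. So $h$ is $C^r$, and it is small when $c'$ is small.

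Let $n_j$ be the least $n$ with $\lambda_s^n<\alpha c'w_j^r/j$. By (8), on each horizontal line with $|y|\le1$, there is a point of $W_g$ between the $\varphi^{n_j}$-preimages of any two consecutive peaks in $I_j$. So the rectangle $\varphi^{-n_j}(I_j)\times[-1,1]$ lies within $\varepsilon_j=C\lambda_u^{-n_j}w_j$ of $W_g$. This gives
$$V(\varepsilon_j)\ge c\,2^j\varepsilon_j,\qquad\varepsilon_j=2^{-j(1+\beta'r+o(1))}.\tag{9}$$
Since $V$ is monotone and $\log\varepsilon_{j+1}/\log\varepsilon_j\to1$, part 1 follows.

**Part 2.** Estimate (9) uses only the piece of $h$ on $I_j$. For each $r\ge2$, keep a single piece of the $C^r$ construction, with index $j_r$ increasing in $r$. Take $j_r$ so large that this piece has $C^r$ norm at most $c2^{-r}$, and that
$$V(\varepsilon_{j_r})\ge\varepsilon_{j_r}^{\,1-1/(2+2\beta r)},\qquad\omega(\varepsilon_{j_r})\le\frac1{2+2\beta r}.$$
The sum of these pieces is $C^\infty$ and has the required property.

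**Passing to polynomials.** Let $h$ be smooth and take both signs. By (8), there are $u_\pm\in(0,u)$ such that $(u_\pm,0)$ is attracted to $(1,\pm1)$. Choose $\delta>0$ so that the segments $\{u_\pm\}\times[-\delta,\delta]$ lie in these two basins, and so that $f<0$ on $[u,\frac12]\times[-\delta,\delta]$. Write
$$f=\kappa\big[\tfrac12y^2+\tfrac14y^4-\sigma x^m\big]+x^{2m}R(x,y),$$
where $R$ is smooth. Replace $R$ by a polynomial within $\eta$ of it in $C^2(\overline{\mathcal X})$.

For small $\eta$, the Hessian bound, Assumption 1 and the six nondegenerate critical points away from the origin persist. So do the two properties defining $\delta$, since compact subsets of the basin of a nondegenerate minimizer persist under small perturbations. The displayed form shows that the origin remains the only other critical point, with value zero.

On $[0,u]\times[-1,1]$, the new update is $(\varphi(x),\psi(y))+O(\eta x^{2m-1})$. For an initial point there with $x>0$, let $\tau$ be the first time at which $x_n>u$. Before this time, $|y_n|\le1$ and $x_{n+1}-x_n\ge cx_n^{m-1}$. For small $\eta$ there is $n_0$ such that $|y_n|<\delta$ whenever $n_0\le n\le\tau$. Also, at most a fixed number $T_0$ of the iterates before time $\tau$ have $x_n\ge\min u_\pm$.

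*Claim. Let $\Sigma$ be a closed horizontal segment with $|y|\le1$ and sufficiently small positive abscissas. If $\tau$ varies by more than $T_0$ on $\Sigma$, then $\Sigma$ meets $W_g$.*

To prove this, let $n=\min_\Sigma\tau\ge n_0$. Then $|y_n|<\delta$ throughout $\Sigma$. At one point $x_n>u$, and at another $x_n<\min u_\pm$. By the intermediate value theorem, $g^n(\Sigma)$ meets both segments $\{u_\pm\}\times[-\delta,\delta]$. So $\Sigma$ meets two basins, and one of its points converges to a saddle. That saddle is not the origin, because $f<0$ at time $\tau$. It is therefore strict, which proves the claim.

**Part 3.** For $m=2$ we have $x_{n+1}=\lambda_ux_n(1+O(x_n^2))$ before time $\tau$. Hence
$$\tau=\frac{\log(1/x)}{\log\lambda_u}+O(1),$$
uniformly in $y$. Fix a large $A$. By the claim, each horizontal line with $|y|\le1$ meets $W_g$ over $[A^{-2i-1},A^{-2i}]$ for all large $i$. At least $c\log(1/\varepsilon)$ of these points are more than $2\varepsilon$ apart. Integrating over $y$ proves part 3.

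**Part 4.** Choose an even $m>2$ with $s(m-1)>1$. Before time $\tau$,
$$x_{n+1}^{2-m}=x_n^{2-m}-(m-2)c_m+O(x_n^{m-2}).$$
The errors sum to $O(\log(1/x))$, because $x_n^{m-2}\le C\log(x_{n+1}/x_n)$. Hence
$$\tau=\frac{x^{2-m}}{(m-2)c_m}+O\big(\log(1/x)\big).$$
For $\varepsilon\le x\le\varepsilon^s$, the variation of $\tau$ on $[x,x+\varepsilon]\times\{y\}$ is at least
$$c\,\varepsilon^{1-s(m-1)}-C\log(1/\varepsilon),$$
which tends to infinity. By the claim, all of $[\varepsilon,\varepsilon^s]\times[-1,1]$ lies within $\varepsilon$ of $W_g$. Thus $V(\varepsilon)\ge2(\varepsilon^s-\varepsilon)\ge\varepsilon^s$. ∎

**Remark 2.** In all four examples, $W_g$ lies in a countable union of curves, so its Hausdorff dimension is one. In parts 1 and 4 its Minkowski dimension can be made arbitrarily close to two. The balls used in those proofs meet two basins, so the exponent in Theorem 2 deteriorates in the same way. Adding a convex quadratic in further variables gives examples in every dimension $d\ge2$.

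**Remark 3.** Assumption 2 cannot simply be dropped. On the line, take a smooth coercive $f\ge0$ that vanishes on a Cantor set of positive measure, and whose only other critical points are one nondegenerate maximum in each gap. The strict saddle property holds. However, the closure of $W_g$ contains the Cantor set, so $V(\varepsilon)$ does not tend to zero.

## 7 Conclusion

For smooth strict saddle functions satisfying a Łojasiewicz inequality, the stable set of a first-order method is as thin as a submanifold of codimension $k$, up to subpolynomial factors. The measure-zero theorem needs neither infinite smoothness nor strictness of all the saddles. The quantitative statement needs both. Three questions remain open.

**Constants.** Our constants are not explicit, and $C_1$ is exponential in the number of stages. The results identify the exponent as $\varepsilon\to0$, but give no bound polynomial in $d$. It would be useful to find the scale at which this behavior begins in problems such as phase retrieval.

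**Degenerate analytic saddles.** We do not know whether the factor $\exp(\ell^\gamma)$ can always be replaced by a power of $\ell$.

**Step-size.** Between $1/L$ and $2/L$, gradient descent still satisfies (1), but its differential may be singular. Our argument uses local inverses and does not cover this range.
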